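\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ebar}{\overline{\varepsilon}}
\newcommand{\lbar}{\overline{\lambda}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\SG}[1]{S_{G_{#1\varphi}}}
\newcommand{\boxedtxt}[1]{\begin{center}\fbox{\begin{minipage}{0.95\linewidth}#1\end{minipage}}\end{center}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sol}{SOL}
\DeclareMathOperator{\gvi}{GVI}

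\title{A Short Proof of the Exact Regularization Theorem for\\ Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charitha, Dutta and Luke related exact regularization of a monotone variational inequality to the existence of Lagrange multipliers in a theorem with six parts. We give a short proof of all six. Four of them follow from a remark about common minimizers and one chain of inequalities. The other two need one application of the subdifferential sum rule, made after the dual gap function has been replaced by a finite minorant. The proof uses no maximal monotonicity and no existence theory. It also removes the constraint qualification on the solution set from the theorem, and shows that a multiplier yields exactness without coercivity.
\end{abstract}

\section{Introduction.}
For a set $C\subset\R^n$ and a possibly multivalued mapping $T$, the generalized variational inequality $\gvi(T,C)$ is the following problem:
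\boxedtxt{find $\xbar\in C$ and $v\in T(\xbar)$ with
\begin{equation*}\tag{GVI}
\ip{v}{y-\xbar}\geq 0\quad\forall y\in C.
\end{equation*}}
The points $\xbar$ that solve it form the set $\sol(T,C)$. We are concerned with $\sol(F,\Omega)$ for a single-valued $F$, and with the effect on this set of a regularizer $\varphi$. These are the standing hypotheses.
\boxedtxt{\begin{assumption}\label{a:basic}~
\begin{enumerate}[(i)]
\item $\Omega$ is a nonempty closed convex subset of $\R^n$.
\item $F:\Omega\to\R^n$ is continuous, and $\ip{F(x)-F(y)}{x-y}\geq0$ for all $x,y\in\Omega$.
\item $\varphi:\R^n\to\R\cup\{+\infty\}$ is convex, and finite on $\Omega$.
\end{enumerate}
\end{assumption}}
A regularizer given only on $\Omega$ is extended by $+\infty$.

One way to regularize is to replace $F$ by $F+\eps\partial\varphi$. Another is to minimize $G+\eps\varphi$ over $\Omega$, where
\begin{equation}\label{e:G}
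G(x)\equiv\sup_{y\in\Omega}\ip{F(y)}{x-y}\qquad(x\in\R^n)
\end{equation}
is the \emph{dual gap function}, which is convex but may take the value $+\infty$. The second regularization is \emph{exact} if its minimizers lie in $\sol(F,\Omega)$ for all small $\eps>0$.

For convex programs, Friedlander and Tseng \cite[Theorem 2.1]{FT} characterized exactness by the existence of a Lagrange multiplier, in parallel with the exact penalty theory of Bertsekas \cite{Bertsekas}. Song, Shi and Jiang \cite{SSJ} have recently revisited that setting, under error bounds, by means of value functions. The version for variational inequalities is the main theorem of Charitha, Dutta and Luke \cite[Theorem 17]{CDL}, and theirs is the only proof of it that we know. It builds on an existence theorem for maximal monotone operators and on the finiteness of $G$ on $\Omega$ \cite[Propositions 8, 14 and 16]{CDL}. It then argues the six parts in turn, applying the sum rule to $G$ in three of them.

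The present proof is organized around the set $K_\lambda$ of points that satisfy the multiplier rule with a given $\lambda$. Both regularizations lead into this set, and as soon as it is nonempty a cycle of inclusions identifies the relevant solution sets with one another. Several ingredients are classical. Lemma~\ref{l:minty} is essentially Minty's lemma \cite{Minty}. Lemma~\ref{l:argmin} condenses the convex combination arguments of \cite{FT,CDL}. The observation that a subgradient certifying one minimizer certifies all of them, used in Lemma~\ref{l:chain}, is due to Mangasarian \cite{Mangasarian} and to Burke and Ferris \cite{BF}. The minorant in Proposition~\ref{p:exist} is Nesterov's restricted merit function \cite{Nesterov}. Bigi and Tomassini \cite{BT} use similar minorants to penalize an inexact version of the constraint $G\le 0$ on compact sets.

Section~\ref{s:sets} contains the theorem and its complete proof. Section~\ref{s:examples} gives three examples concerning the hypotheses; the proof does not depend on them.

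\section{Solution Sets}\label{s:sets}
\subsection{Basic Facts, Notation and Assumptions}
We write $\iota_\Omega$ for the indicator function of $\Omega$ and $N_\Omega=\partial\iota_\Omega$ for its normal cone, and we put $0\cdot(+\infty)=0$. For $\eps>0$ and $\lambda\geq0$ we use the following sets, the first four of which are those of \cite{CDL}.
\boxedtxt{\begin{align*}
S_0&\equiv\sol(F,\Omega), & S_\eps&\equiv\sol(F+\eps\partial\varphi,\Omega),\\
S_\varphi&\equiv\sol(\partial\varphi,S_0), & \SG{\eps}&\equiv\argmin_\Omega(G+\eps\varphi),\\
M&\equiv\argmin_{S_0}\varphi, & M_\lambda&\equiv\argmin_\Omega(\varphi+\lambda G).
\end{align*}}
Thus $\SG{\eps}=M_{1/\eps}$, and $S_\varphi\subset M$ by the subgradient inequality.

\begin{lemma}[Minty]\label{l:minty}
On $\Omega$ the function $G$ is nonnegative, with zero set $S_0$. Moreover, $F(x)\in\partial G(x)$ for every $x\in S_0$.
\end{lemma}
\begin{proof}
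Let $x\in\Omega$. Taking $y=x$ in \eqref{e:G} gives $G(x)\geq0$. If $x\in S_0$, then $\ip{F(y)}{x-y}\leq\ip{F(x)}{x-y}\leq0$ for all $y\in\Omega$, so $G(x)=0$. If $G(x)=0$, then $\ip{F(x+t(y-x))}{y-x}\geq0$ for $y\in\Omega$ and $t\in(0,1]$, and $t\searrow0$ gives $x\in S_0$. The last claim is the inequality $G(z)\geq\ip{F(x)}{z-x}$ for $z\in\R^n$, which holds by \eqref{e:G}.
\end{proof}

\begin{lemma}[common minimizers]\label{l:argmin}
If $S_0\cap M_\lambda\neq\emptyset$, then $M=S_0\cap M_\lambda=M_\mu$ for all $\mu>\lambda$.
\end{lemma}
\begin{proof}
The function $\varphi+\lambda G$ equals $\varphi$ on $S_0$ and attains there its minimum over $\Omega$. This gives the first equality. When two proper functions have a common minimizer, the minimizers of their sum are exactly their common minimizers. Applied on $\Omega$ to $(\mu-\lambda)G$ and $\varphi+\lambda G$, this gives the second.
\end{proof}

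We call $F$ \emph{coercive} if, for each $x_0\in\Omega$,
\begin{equation}\label{e:coercive}
\ip{F(y)}{y-x_0}>0\quad\text{for all $y\in\Omega$ of sufficiently large norm.}
\end{equation}
The next assumption serves only to produce a multiplier.
\boxedtxt{\begin{assumption}\label{a:extra}
$F$ is coercive, and $\ri(\dom\varphi)\cap\ri\Omega\neq\emptyset$.
\end{assumption}}
The second condition is automatic when $\dom\varphi$ is $\Omega$ or $\R^n$. It is there for the \emph{sum rule} \cite[Theorem 23.8]{CA}: if $f_1,\dots,f_m$ are proper convex functions on $\R^n$ and the sets $\ri(\dom f_i)$ have a common point, then $\partial(f_1+\dots+f_m)=\partial f_1+\dots+\partial f_m$.

\subsection{Lagrange Multipliers and Exact Regularization}
\begin{defn}[Lagrange multiplier {\cite[(36) and Definition 15]{CDL}}]\label{d:mult}
For $\lambda\geq0$ let
\[
K_\lambda\equiv\{x\in S_0\mid 0\in\partial\varphi(x)+\lambda\partial G(x)+N_\Omega(x)\}.
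\]
We call $\lambda$ a \emph{Lagrange multiplier} of $\gvi(\partial\varphi,S_0)$ if $K_\lambda\neq\emptyset$.
\end{defn}

\begin{lemma}[consequences of a multiplier]\label{l:chain}
If $K_\lambda\neq\emptyset$, then $K_\lambda=S_\varphi=M=S_0\cap M_\lambda$.
\end{lemma}
\begin{proof}
Take any $\xbar\in K_\lambda$, with $v\in\partial\varphi(\xbar)$, $w\in\partial G(\xbar)$ and $-v-\lambda w\in N_\Omega(\xbar)$. These three inclusions give
\begin{equation}\label{e:chain}
\varphi(y)-\varphi(\xbar)\ \geq\ \ip{v}{y-\xbar}\ \geq\ -\lambda\ip{w}{y-\xbar}\ \geq\ -\lambda G(y)\qquad\forall y\in\Omega.
\end{equation}
The two ends show that $\xbar\in M_\lambda$, so $M=S_0\cap M_\lambda$ by Lemma~\ref{l:argmin}. The right end vanishes for $y\in S_0$, so $\xbar\in S_\varphi$. Hence $K_\lambda\subset S_\varphi\subset M$.

To close the cycle, let $x\in M$. Then $\varphi(x)=\varphi(\xbar)$ and $G(x)=G(\xbar)=0$, so \eqref{e:chain} forces $\ip{v}{x-\xbar}=\lambda\ip{w}{x-\xbar}=0$. The inequalities defining the three inclusions are therefore unchanged when $\xbar$ is replaced by $x$ (if $\lambda=0$, replace $w$ by $F(x)\in\partial G(x)$). Thus $x\in K_\lambda$.
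\end{proof}

\begin{propn}[existence of a multiplier]\label{p:exist}
Under Assumption~\ref{a:extra}, $S_0\cap M_\lambda\subset K_\lambda$ for every $\lambda>0$.
\end{propn}
\begin{proof}
Let $\xbar\in S_0\cap M_\lambda$. By \eqref{e:coercive} there is a closed ball $B$ centered at $\xbar$ such that $\ip{F(z)}{z-\xbar}>0$ on the compact, possibly empty, set $\Sigma\equiv\Omega\cap\operatorname{bd}B$. Put
\[
g(x)\equiv\max_{y\in\Omega\cap B}\ip{F(y)}{x-y}.
\]
This function is convex and finite on $\R^n$. Since $g\leq G$ and $g(\xbar)=0=G(\xbar)$, we have $\partial g(\xbar)\subset\partial G(\xbar)$.

We claim that $g=G$ on $\Omega$ near $\xbar$. By compactness of $\Sigma$, every $x\in\Omega$ close enough to $\xbar$ lies in the interior of $B$ and satisfies $\ip{F(z)}{z-x}>0$ for all $z\in\Sigma$. For $y\in\Omega\setminus B$, the segment $[x,y]$ crosses $\Sigma$ at some $z$, with $y-x=t(z-x)$ and $t>1$. Monotonicity then gives
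\[
\ip{F(y)}{x-y}\leq\ip{F(z)}{x-y}=t\ip{F(z)}{x-z}<0\leq g(x),
\]
which proves the claim.

So $\xbar$ is a local, hence global, minimizer of the convex function $\varphi+\lambda g+\iota_\Omega$. The sum rule yields $0\in\partial\varphi(\xbar)+\lambda\partial g(\xbar)+N_\Omega(\xbar)$, and therefore $\xbar\in K_\lambda$.
\end{proof}

We can now read off the theorem of Charitha, Dutta and Luke, with its parts in the original order.

\begin{thm}\label{t:main}
Let Assumption~\ref{a:basic} hold.
\begin{enumerate}[(i)]
\item If $S_0\cap\SG{\ebar}\neq\emptyset$ for some $\ebar>0$, then $\SG{\eps}\subset S_0$ for all $\eps\in(0,\ebar)$. These sets are bounded when $F$ is coercive.
\item A point of $S_0\setminus S_\varphi$ belongs to no $S_\eps$ with $\eps>0$.
\item $S_0\cap S_\eps\subset S_\varphi$ for all $\eps>0$.
\item Under Assumption~\ref{a:extra}, $S_0\cap\SG{\eps}\subset S_\varphi$ for all $\eps>0$.
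\item Suppose that $\gvi(\partial\varphi,S_0)$ has a Lagrange multiplier $\lbar\geq0$. If $\lbar=0$, then $S_0\cap S_\eps=S_\varphi$ for all $\eps>0$. If $\lbar>0$, then $S_0\cap\SG{\eps}=S_\varphi$ for all $\eps\in(0,1/\lbar]$.
\item Under Assumption~\ref{a:extra}, suppose that $S_0\cap\SG{\ebar}\neq\emptyset$ for some $\ebar>0$. Then $1/\ebar$ is a Lagrange multiplier of $\gvi(\partial\varphi,S_0)$, and
\[
S_0\cap\SG{\eps}=S_\varphi\quad\forall\eps\in(0,\ebar],\qquad\qquad \SG{\eps}=S_\varphi\quad\forall\eps\in(0,\ebar).
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i). Lemma~\ref{l:argmin} with $\lambda=1/\ebar$ gives $\SG{\eps}=M\subset S_0$. For a fixed $x_0\in\Omega$, every $x\in S_0$ satisfies $\ip{F(x)}{x-x_0}\leq0$, so \eqref{e:coercive} makes $S_0$ bounded.\hfill$\triangle$

\smallskip\noindent
(ii) and (iii). These say the same thing. If $x\in S_0\cap S_\eps$, then $0\in\partial\varphi(x)+\eps^{-1}F(x)+N_\Omega(x)$ and $F(x)\in\partial G(x)$. Hence $x\in K_{1/\eps}$, and $x\in S_\varphi$ by Lemma~\ref{l:chain}.\hfill$\triangle$

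\smallskip\noindent
(iv). Proposition~\ref{p:exist} and Lemma~\ref{l:chain} give $S_0\cap M_{1/\eps}\subset K_{1/\eps}\subset S_\varphi$.\hfill$\triangle$

\smallskip\noindent
(v). By Lemmas~\ref{l:argmin} and~\ref{l:chain},
\begin{equation}\label{e:all}
K_{\lbar}=S_\varphi=S_0\cap M_{\lbar}=M_\mu\qquad\forall\mu>\lbar.
\end{equation}
This settles the case $\lbar>0$. If $\lbar=0$, each $x\in S_\varphi=K_0$ has some $v\in\partial\varphi(x)$ with $-v\in N_\Omega(x)$. This convex cone also contains $-F(x)$, hence $-F(x)-\eps v$, so $x\in S_0\cap S_\eps$. The reverse inclusion is (iii).\hfill$\triangle$

\smallskip\noindent
(vi). By Proposition~\ref{p:exist}, $\lbar=1/\ebar$ is a multiplier, and \eqref{e:all} gives the rest.
\end{proof}

\begin{remark}[comparison of hypotheses]
Theorem~\ref{t:main} contains \cite[Theorem 17]{CDL}. The conclusions are the same, and Assumption~\ref{a:basic} is in force throughout \cite{CDL}. It remains to check that the hypotheses made there in (iv) and (vi) imply Assumption~\ref{a:extra}.

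Coercivity in \cite[Definition 13]{CDL} means that $\liminf_{\|y\|\to\infty}\ip{F(y)}{y-x_0}/\|y\|^\gamma>0$ for each $x_0\in\Omega$ and some $\gamma>0$, which implies \eqref{e:coercive}. Next, \cite[Assumption 9]{CDL} requires $0\in\ri(\dom\partial\varphi-\Omega)$. Since $\ri(\dom\varphi)\subset\dom\partial\varphi\subset\dom\varphi$ \cite[Theorem 23.4]{CA}, the nested sets $\dom\partial\varphi-\Omega\subset\dom\varphi-\Omega$ have the same affine hull. Hence $0\in\ri(\dom\varphi-\Omega)=\ri(\dom\varphi)-\ri\Omega$ \cite[Corollary 6.6.2]{CA}, as required.

In (iv), (vi) and the case $\lbar>0$ of (v), the original theorem also assumes
\begin{equation}\label{e:CQ}
0\in\ri(\dom\partial\varphi-S_0),
\end{equation}
and in that case of (v) it assumes coercivity as well. Neither of these additional requirements is needed here.
\end{remark}

\section{Illustrations and Conclusion}\label{s:examples}
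\subsection{Examples}
\begin{eg}[a solution on the boundary]
Let $\Omega=[0,1]$, $F\equiv1$ and $\varphi(x)=-x+\iota_\Omega(x)$. Then $G(x)=x$ and $S_0=S_\varphi=\{0\}$. Condition \eqref{e:CQ} fails, while Assumption~\ref{a:extra} holds. The multipliers are the numbers $\lambda\geq1$. The set $\SG{\eps}$ is $\{0\}$ for $\eps<1$ and is $\Omega$ for $\eps=1$, so the last equality in (vi) can fail at $\eps=\ebar$.
\end{eg}

\begin{eg}[why $G$ is replaced by $g$]
Let $\Omega=\R\times\{0\}$, $F(t,0)=(t,t^4)$ and $\varphi=\iota_\Omega$. Then $F$ is strongly monotone on $\Omega$, and all the hypotheses of \cite[Theorem 17]{CDL} hold. However, $G(s,u)=\sup_t\{t(s-t)+ut^4\}$ is finite exactly when $u\leq0$, so $\Omega$ misses $\ri(\dom G)$. In particular, the inclusion
\[
\ri(\dom\partial\varphi-\Omega)\subset\ri(\dom\partial\varphi-\dom G),
\]
by which the preprint of \cite{CDL} justifies applying the sum rule to $G$, can fail. Proposition~\ref{p:exist} avoids this difficulty because $g$ is finite everywhere.
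\end{eg}

\begin{eg}[the role of coercivity]
Let $\Omega=\R^2_+$ and $F(x)=(-x_2,x_1)$, and let $\varphi(x)=-\sqrt{x_2}$ with $\dom\varphi=\Omega$. Then $S_0=\R_+\times\{0\}$ and $G=+\infty$ on $\Omega\setminus S_0$, so $\SG{\eps}=S_0$ for all $\eps>0$. But $\partial\varphi$ is empty on $S_0$, so $S_\varphi=\emptyset$ and there is no multiplier. Coercivity therefore cannot be omitted from parts (iv) and (vi) of Theorem~\ref{t:main}.
\end{eg}

\subsection{Conclusion}
Once a multiplier exists, the chain \eqref{e:chain} and the remark on common minimizers give the identity \eqref{e:all}, with no compactness or separation argument. The direct regularization falls under the same reasoning because $F(x)\in\partial G(x)$ on $S_0$. Subdifferential calculus is needed only once, to pass from exactness to a multiplier, and there $G$ can be exchanged for a finite convex function.

\end{document}
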